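# DISTANCE-BASED DISPLAYS OF SPARSELY OBSERVED PROCESSES: WHEN S-STRESS SCALING CREATES HOLES AND SPLITS CLUSTERS

Claude

*Autonomous unpublished manuscript*

Sparsely observed curves can be clustered by computing conditional $L_2$ distances and displaying them in $\mathbb R^p$ by s-stress multidimensional scaling. We show that the scaling step can create structure that is absent from the population. Every optimal display has an exclusion level, and subjects whose conditional variance exceeds it are kept away from the centroid, up to a finite-sample correction. Let $\bar W$ be the mean conditional variance plus the variance of the conditional means beyond their first $p-1$ principal components. For a Gaussian process under any noninformative design, the optimal population display has no central hole if the smallest conditional variance is at most $\bar W/(p+1)$. It has a hole if this variance exceeds $2p\bar W/(3p+1)$ by an error term that vanishes with the $p$th and later eigenvalues. The first $p-1$ eigenvalues enter neither condition. Both statements extend to a class of centrally symmetric populations, within which both constants are best possible. We give finite-sample bounds for global minimizers without distributional assumptions, and bounds in terms of residuals for all local minimizers. In an exactly solvable example, two groups are displayed as four.

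*Key words and phrases.* Clustering of trajectories, conditional distance, functional data analysis, multidimensional scaling, spurious clusters, s-stress.

**1. Introduction.** Cluster analysis of complex objects often takes three steps. A distance is computed for each pair of subjects, multidimensional scaling (MDS) turns the distances into points in the plane, and groups are read off the resulting picture. The last step is justified only if gaps in the picture come from gaps in the population. Peng and Müller (2008) made this approach available for curves observed at a few irregular times, and used it to find six patterns of bidding in online auctions. We ask when the picture can be trusted.

Let $X_1,\dots,X_n$ be independent copies of a square integrable process with mean $\mu$, observed as

$$U_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le l\le n_i,\tag{1.1}$$

with error variance $\sigma^2$. The numbers and times of the measurements, called the design, are independent of the curves and errors. Let $M_i$ be the conditional mean of $X_i-\mu$ given the record of subject $i$, and let $V_i$ be the conditional mean of $\|X_i-\mu-M_i\|^2$. The squared distance of Peng and Müller (2008) is the conditional mean of $\|X_i-X_j\|^2$, which equals

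$$\delta_{ij}^2=\|M_i-M_j\|^2+V_i+V_j,\qquad i\ne j.\tag{1.2}$$

Its truncated and estimated versions have the same form. The subjects are displayed as points $y_1,\dots,y_n\in\mathbb R^p$ that minimize the s-stress criterion [Takane, Young and de Leeuw (1977)],

$$\sum_{i\ne j}\big(|y_i-y_j|^2-\delta_{ij}^2\big)^2.\tag{1.3}$$

A single Gaussian process with Gaussian errors is the natural model of a population without clusters. The law of $M_i$ is then a mixture of centered Gaussian laws, so it is most concentrated at its center. Our main result, Theorem 2.3, gives conditions under which the center of the display is nevertheless empty. In the plane, this happens when all conditional variances exceed $4/7$ of their mean by a fixed margin, and the eigenvalues of $\operatorname{cov}(M_i)$ after the first are sufficiently small relative to that mean. The first eigenvalue may be arbitrarily large, so a high fraction of explained variance gives no protection.

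Earlier work on such artifacts mainly concerns input without signal. De Leeuw and Stoop (1984) and Buja, Logan, Reeds and Shepp (1994) studied equal dissimilarities; see also Damrich and Kobak (2026). Klock and Buhmann (2000) and Hughes and Lowe (2003) found rings in s-stress displays of isotropic high-dimensional data. Closest to our work is that of Murray and Pickarski (2024). They studied randomized population displays, derived the pointwise optimality condition used below, and showed that s-stress solutions have a parametric form and can be discontinuous along hyperplanes. Other work treats the local minima of (1.3) for exactly embeddable distances [Criscitiello (2026), Yan and Zhao (2026)] and classical scaling under noise [Peterfreund and Gavish (2021)]. We are not aware of earlier conditions for a hole that allow arbitrarily strong signal and unequal uncertainty across subjects.

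The exclusion level and the main results are presented in Section 2. They are applied to sparse longitudinal designs in Section 3, and Section 4 discusses consequences and limitations. All proofs are in the Appendix.

**2. The exclusion level of a display.** We treat samples and populations together. Let $(M,V)$ be a random pair, with $M$ centered in a separable Hilbert space and $V\ge0$. Put $a=\|M\|^2+V$ and assume $\mathrm Ea^2<\infty$. Let $\Lambda$ be the covariance operator of $M$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. These are not the eigenvalues of the underlying process. A bar denotes an expectation, a prime an independent copy, and $\mathrm E'$ expectation over the primed variables only.

2.1. *Definition and basic properties.* A *display* is a centered random vector $Y\in\mathbb R^p$ with finite fourth moment, defined jointly with $(M,V)$. Its stress is

$$S(Y)=\mathrm E\big(|Y-Y'|^2-\delta^2\big)^2,\qquad \delta^2=\|M-M'\|^2+V+V'.$$

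A *population minimizer* minimizes $S$ over all displays, including randomized ones. It exists by Lemma A.1.

For a sample, we center the $M_i$ and the $y_i$ and take $(M,V,Y)=(M_I,V_I,y_I)$, with $I$ uniform on $\{1,\dots,n\}$. Then $S(Y)$ is $n^{-2}$ times (1.3), plus the constant $4\mathrm EV^2/n$. The sample values may be arbitrary. In formulas involving $n$, the population case is $n=\infty$, and statements about every subject then hold almost surely.

Let $C=\mathrm EYY^T$ have eigenvalues $c_1\ge\dots\ge c_p$, and write $c=c_p$. If $C$ is singular, $C^{-1}$ denotes its Moore–Penrose inverse. The squared Mahalanobis distance of a subject from the centroid is $Q=Y^TC^{-1}Y$. Let $\rho$ be the residual from the linear regression of $M$ on $Y$, and put

$$R=V+\|\rho\|^2,\qquad \eta=\tfrac12\,\mathrm E'\big(\delta^2-|Y-Y'|^2\big).$$

Thus $R$ is the variation of a subject that the display leaves unexplained, and $2\eta$ is the average amount by which its squared distances are understated. We define the *exclusion level* as

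$$u=2c-\bar\eta=2c+\operatorname{tr}C-\bar a.\tag{2.1}$$

A display is *stationary* if $\mathrm E'\{(|Y-Y'|^2-\delta^2)(Y-Y')\}=0$. Population minimizers and local minimizers of (1.3) are stationary. Our analysis rests on an identity that links the uncertainty of a subject to its position.

PROPOSITION 2.1. *Every stationary display satisfies $\eta\ge0$ and*

$$R=2\eta(1+Q)-\mathrm E'\{\eta'(1+Y^TC^{-1}Y')^2\}.\tag{2.2}$$

For a nonnegative random variable $Z$, define

$$\phi(Z)=\tfrac12\Big[\big\{5\bar Z^2+\tfrac52\operatorname{var}(Z)\big\}^{1/2}-\bar Z\Big].$$

If $Z$ is constant, then $\phi(Z)=\frac{\sqrt5-1}{2}Z\approx0.618Z$.

THEOREM 2.1. *For every local minimizer of (1.3) and every population minimizer,*

$$u\le\phi(R)+2\lambda_p,$$

*and every subject with $Q\le1$ satisfies $(1-4/n)R\le u+(3u+4\bar R)\sqrt Q$.*

Subjects with $(1-4/n)R>u$ are therefore excluded from an ellipsoid around the centroid. If $n$ is large and the $R_i$ are nearly equal and exceed, say, $6\lambda_p$, then all subjects are excluded.

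2.2. *Bounds in terms of the input.* The residuals in Theorem 2.1 depend on the display. For global minimizers there is a bound that depends only on the input.

A *reference* is a pair $(M_0,W)$ that is defined jointly with the subject and satisfies the assumptions made on $(M,V)$, with $M_0$ confined to a subspace of dimension at most $p-1$. Let $\delta_0$ be its dissimilarity, and put $\Delta=\{\mathrm E(\delta^2-\delta_0^2)^2\}^{1/2}$. In the *canonical reference*, $M_0$ is the projection of $M$ on its first $p-1$ principal directions and $W=V+\|M-M_0\|^2$. Then $\delta^2-\delta_0^2=-2\langle M-M_0,M'-M_0'\rangle$, so

$$\bar W=\bar V+\sum_{k\ge p}\lambda_k,\qquad \Delta=2\Big(\sum_{k\ge p}\lambda_k^2\Big)^{1/2}.\tag{2.3}$$

A pair is *symmetric* if its law is unchanged when its first component changes sign. With $w_0=\operatorname{ess\,inf}W$, let $\psi(W)$ be the unique root $x\ge0$ of

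$$x+\min(x,w_0)/p=2\mathrm E(W-x)_+.$$

Substitution shows that

$$\psi(W)=\theta_p\bar W\quad\text{if } w_0\ge\theta_p\bar W,\qquad\text{where }\ \theta_p=\frac{2p}{3p+1}.\tag{2.4}$$

THEOREM 2.2. *Let $Y$ be a global minimizer of (1.3) with $n\ge5$, or a population minimizer. For any reference, put*

$$\mathcal E_n=(10\Delta\bar W)^{1/2}+3\Delta+4(\mathrm EV^2/n)^{1/2}.$$

*Let $w=\phi(W)$; if the reference is symmetric, one may instead take $w=\psi(W)$. Then $u\le w+\mathcal E_n$, and every subject with $Q\le1$ satisfies*

$$(1-4/n)V\le(w+\mathcal E_n)(1+3\sqrt Q).$$

The constants in $\mathcal E_n$ depend neither on $p$ nor on the dimension of $M$.

2.3. *Sharp conditions for a hole.* A population display *has a hole* if the centroid $0$ lies outside the support of $Y$. For $p=1$, a hole divides the population into two separated groups. Let $v_0=\operatorname{ess\,inf}V$ and consider the following condition.

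(S) The pair $(M,V)$ is symmetric and $(0,v_0)$ belongs to its support.

Every Gaussian model (1.1) satisfies (S); see Section 3.

THEOREM 2.3. *Assume (S), let $\bar W$ and $\Delta$ be given by (2.3), and let $Y$ be any population minimizer.*

1. *$Y$ has a hole if and only if $v_0>u$. Moreover, $V\le u+2cQ$ almost surely.*
2. *$Y$ has no hole if $v_0\le\bar W/(p+1)$.*
3. *$Y$ has a hole if*

$$v_0>\frac{2p}{3p+1}\,\bar W+(10\Delta\bar W)^{1/2}+3\Delta.\tag{2.5}$$

4. *For every $p$, the constant $1/(p+1)$ cannot be increased and the constant $2p/(3p+1)$ cannot be decreased, even among the laws that satisfy (S) and have $\Delta=0$.*

When the conditional means fit into the display space, the error term can be avoided and there is a single transition.

THEOREM 2.4. *Suppose $M$ lies in a subspace of dimension at most $p$. Then all population minimizers have the same exclusion level, and*

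$$\lambda_p\le u\le\phi(V)+2\lambda_p.$$

*Suppose also that (S) holds and $V$ equals a constant $v$. Then there is a number $v^*$, depending only on $p$ and the law of $M$, such that the minimizers have a hole if and only if $v>v^*$. It satisfies*

$$\lambda_p\le v^*\le(3+\sqrt5)\lambda_p.$$

The transition is thus governed by the smallest displayed eigenvalue, whatever the size of the larger ones.

2.4. *Splitting of clusters.* If the display has a spare dimension, the criterion fills it with separation that need not be related to the data.

PROPOSITION 2.2. *Suppose $M$ lies in a subspace of dimension at most $p-1$ and $\bar V>0$.*

1. *Every population minimizer has a principal coordinate of variance $c\ge\bar V/(p+1)$ that is uncorrelated with $M$. Multiplying this coordinate by an independent fair sign gives another minimizer.*
2. *If $M$ is symmetric and $V$ is constant, every population minimizer has $Q\ge1/2$ almost surely.*
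3. *Let $p=2$ and $V=v$, and let $M$ be real with variance $\lambda>0$ and $M^2\le2\lambda$. Up to orthogonal transformations, the population minimizers are exactly the displays with*

$$Y_1=\Big(1+\frac v{3\lambda}\Big)^{1/2}M,\qquad Y_2^2=\frac v3\Big(2-\frac{M^2}\lambda\Big),\qquad \mathrm EY_2=\mathrm E(Y_2M)=0.$$

Part 3 also solves (1.3) whenever such a display can be realized with $n$ points. Suppose the $M_i$ take two values equally often, all $V_i$ equal some $v>0$, and $n$ is a multiple of four. Then every global minimizer consists of four equally large clusters at the corners of a rectangle. If the $M_i$ take three equally spaced values on a line equally often, and $n$ is a multiple of six, there is a global minimizer with six clusters.

**3. Sparse longitudinal designs.** Let the process and the errors in (1.1) be independent and Gaussian. Given the design, $M$ is centered Gaussian and $V$ is nonrandom. Since a centered Gaussian law charges every ball around the origin, (S) holds for every design distribution. The hole guaranteed by (2.5) persists in samples with estimated distances.

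COROLLARY 3.1. *Let $(M_i,V_i)$ be independent copies of a symmetric pair that satisfies (2.5). Let the dissimilarities (1.2) be computed from estimates such that*

$$\frac1n\sum_{i=1}^n\|\hat M_i-M_i\|^4\to0,\qquad \max_{i\le n}|\hat V_i-V_i|\to0\qquad\text{in probability}.$$

*Then there is $q>0$ such that, with probability tending to one, every global minimizer of (1.3) has $\min_iQ_i\ge q$.*

For the plug-in distance of Peng and Müller (2008) with a fixed number $K$ of components, $(M_i,V_i)$ are the conditional mean and total conditional variance of the first $K$ scores. The assumption on the estimates then holds if the $n_i$ are bounded, $\sigma^2>0$, and the model components are bounded and uniformly consistently estimated. Yao, Müller and Wang (2005) give conditions for such consistency.

Condition (2.5) is met in familiar models, including the one with random intercept, serial correlation and measurement error [Diggle (1988)].

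PROPOSITION 3.1. *Condition (2.5) holds in each of the following Gaussian models on $[0,1]$, and it continues to hold after truncation at a sufficiently large $K$.*

1. *The process has a continuous nonzero covariance, the $n_i$ are bounded, and $\sigma^2$ is sufficiently large.*
2. *Here $p\ge2$ and $X(t)=\mu(t)+\xi+\zeta(t)$, where $\xi$ has variance $\alpha>0$ and $\zeta$ is independent of $\xi$ with covariance $\omega^2e^{-|s-t|/\ell}$. Each curve is observed at $m\ge1$ independent times drawn from a density. The parameters $\alpha$, $m$, $\omega\ge0$ and $\sigma>0$ are arbitrary and fixed, and $\ell$ is sufficiently small.*

The case $\omega=0$ is the random intercept model, in which $V$ is constant and $M$ is one-dimensional. By Proposition 2.2, its planar population display has no mass in the ellipse $\{Q<1/2\}$, however small $\sigma>0$ is. A bivariate normal distribution puts 22% of its mass in that ellipse.

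**4. Discussion.** A gap in an s-stress display of conditional distances is not by itself evidence of heterogeneity. In Gaussian models $V_i$ depends only on the design, so subjects can be pushed out of the center merely because they were rarely observed. More than half of the bidder trajectories analyzed by Peng and Müller (2008) consist of a single bid. We have not reanalyzed these data, and our results do not show that the six reported groups are spurious. The quantities $u$ and $R_i$ can be computed from any fitted display, and by Theorem 2.1 their comparison identifies subjects that could not have appeared at the centroid.

Classical scaling behaves differently. Double centering of (1.2) gives the Gram matrix of the centered $M_i$ plus a matrix of operator norm at most $\max_iV_i$, which is negligible against eigenvalues of order $n$. Its population version is a linear projection of $M$. In a Gaussian model, such a projection gives each ball around the centroid at least as much mass as any translate of that ball [Anderson (1955)].

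The results have several limitations. The error term $\mathcal E_n$ is numerically conservative. The conditions for the absence of a hole concern populations. The constants in Theorem 2.3 are optimal under (S), but might be improved for mixtures of Gaussian laws. Finally, the analysis is specific to s-stress. For Kruskal's stress, equal dissimilarities produce a filled disc in the plane [Buja et al. (1994)], so a different description is needed.

## APPENDIX

For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\preceq$ is the positive semidefinite order. A scalar added to a matrix stands for that multiple of the identity. Define

$$r=|Y|^2-a,\qquad Bx=\mathrm E(Y\langle M,x\rangle),\qquad \gamma=-\mathrm E(\eta Y).$$

Since $|Y-Y'|^2-\delta^2=r+r'-2(Y^TY'-\langle M,M'\rangle)$, we have $2\eta=-(r+\bar r)=a+\bar\eta-|Y|^2$, together with the standard expansion

$$S(Y)=2\mathrm Er^2+2\bar r^2+4\|C\|^2-8\|B\|^2+4\|\Lambda\|^2.\tag{A.1}$$

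Stationarity is equivalent to the first equation below. The second follows on multiplying by $Y^T$ and taking expectations:

$$(C-\eta)Y=BM+\gamma,\qquad BB^*=C^2-\mathrm E(\eta YY^T).\tag{A.2}$$

In the first lemma, existence and the pointwise problem follow Murray and Pickarski (2024). The comparison along a sphere is the usual trust-region argument [Sorensen (1982)].

LEMMA A.1. *Population minimizers exist, are stationary, and satisfy $\eta\le c$. Local minimizers of (1.3) are stationary and satisfy $\eta\le c(1+Q)+V/n$. Global minimizers of (1.3) satisfy $\eta\le c+V/n$.*

PROOF. Since $S(Y)\ge2\mathrm Er^2$, the fourth moments are bounded along a minimizing sequence. The joint laws are therefore tight. The functional $S$ is weakly lower semicontinuous, so any limit point is a minimizer.

For a given subject, let $F(y)=\mathrm E'(|y-Y'|^2-\delta^2)^2$. Fix $y$, and on the event $\{F(y)<F(Y)\}$ replace $Y$ by $y$ with probability $t$. Recentering does not change $S$, and the derivative of $S$ at $t=0$ is $-2\mathrm E\{F(Y)-F(y)\}_+$. Letting $y$ range over a countable dense set shows that a population minimizer minimizes $F$ almost surely. In particular, it is stationary.

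For any stationary display, expansion gives

$$F(y)-F(Y)=(|y|^2-|Y|^2)^2+4(y-Y)^T(C-\eta)(y-Y).\tag{A.3}$$

Suppose this is nonnegative for all $y$. If $Y\ne0$, the vectors $y-Y$ with $|y|=|Y|$ span a dense set of lines, so $C-\eta\succeq0$. If $Y=0$, the same conclusion follows by letting $y\to0$.

In a sample, moving $y_i$ to $y$ changes (1.3) by

$$2n\{F(y)-F(y_i)\}-2|y-y_i|^4+8V_i|y-y_i|^2.$$

Local minimizers are therefore stationary. At a global minimizer, the right side of (A.3) is nonnegative when $\eta$ is replaced by $\eta-V/n$, and the preceding argument applies. At a local minimizer, the second-order terms give $C-\eta+V/n+YY^T\succeq0$. Test this on a unit eigenvector $e$ of $C$ with eigenvalue $c$, and use $(e^TY)^2\le cQ$. □

PROOF OF PROPOSITION 2.1. We have $\rho=M-B^*C^{-1}Y$. By (A.2),

$$\|\rho\|^2=\|M\|^2-|Y|^2+2\eta Q+2Y^TC^{-1}\gamma-\mathrm E'\{\eta'(Y^TC^{-1}Y')^2\}.$$

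Adding $V$ and using $a-|Y|^2=2\eta-\bar\eta$ gives (2.2).

Put $h=1+Q$ and $\mathcal Kg=\mathrm E'\{g'(1+Y^TC^{-1}Y')^2\}$. The kernel of $\mathcal K$ is symmetric and nonnegative, and $\mathcal K1=h$. Since $2\eta h-\mathcal K\eta=R\ge0$, the negative part of $\eta$ satisfies $2\eta_-h\le\mathcal K\eta_-$. Taking expectations gives $2\mathrm E(\eta_-h)\le\mathrm E(\eta_-h)$, so $\eta_-=0$. □

Let $z=C^{-1/2}Y$, $A=C^{-1/2}B$, $\Gamma=A^*A$ and $\Sigma=\operatorname{cov}(\rho)$, so that $\Lambda=\Gamma+\Sigma$. For a stationary display, (A.2) and the expectation of (2.2) give

$$G:=\mathrm E(\eta zz^T)=C-AA^*,\qquad \bar R=\bar\eta+\operatorname{tr}G.\tag{A.4}$$

Since $\eta\ge0$, identity (2.2) also gives

$$R\le2\eta(1+Q)-\bar\eta+2\sqrt Q\,|\mathrm E(\eta z)|.\tag{A.5}$$

LEMMA A.2. *Every stationary display in $\mathbb R^p$ satisfies*

$$\mathrm E(\eta R)=\bar\eta^2+2\operatorname{var}(\eta)+\|G\|^2+2\operatorname{tr}(\Gamma\Sigma).\tag{A.6}$$

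*If $R\ge x\ge0$ almost surely, then $\bar\eta\ge x/(p+1)$. This includes the case $p=0$.*

PROOF. By (A.2), $\eta z$ is square integrable, and its residual after regression on $(1,z)$ is $-A\rho$. Hence

$$\mathrm E(\eta^2Q)=|\mathrm E(\eta z)|^2+\|G\|^2+\operatorname{tr}(\Gamma\Sigma).$$

Multiplying (2.2) by $\eta$ and taking expectations gives

$$\mathrm E(\eta R)=2\mathrm E\eta^2+2\mathrm E(\eta^2Q)-\bar\eta^2-2|\mathrm E(\eta z)|^2-\|G\|^2.$$

These two equations imply (A.6).

Let $Lg=2gh-\mathcal Kg$, so that $L\eta=R$. The map $g\mapsto(1+\mathcal Kg)/(2h)$ is a contraction on bounded nonnegative random variables. Its fixed point $g\ge0$ satisfies $Lg=1$, and therefore $\mathrm E(gh)=\mathrm E(Lg)=1$. The inequality $2gg'\le g^2+g'^2$ gives $\mathrm E(g\mathcal Kg)\le\mathrm E(g^2h)$. By the Cauchy–Schwarz inequality,

$$\mathrm Eg=\mathrm E(gLg)\ge\mathrm E(g^2h)\ge\frac{\{\mathrm E(gh)\}^2}{\mathrm Eh}\ge\frac1{p+1}.$$

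Finally, $\bar\eta=\mathrm E(\eta Lg)=\mathrm E(gR)\ge x\,\mathrm Eg$. □

PROOF OF THEOREM 2.1. The smallest eigenvalue of $AA^*$ is the $p$th eigenvalue of $\Gamma\preceq\Lambda$, and so is at most $\lambda_p$. Thus $G$ has an eigenvalue of at least $c-\lambda_p$. By (A.6), the inequality

$$\bar\eta^2+2\operatorname{var}(\eta)+(c-\lambda_p)_+^2\le\mathrm E(\eta Z)\tag{A.7}$$

holds with $Z=R$. Since $\operatorname{cov}(\eta,Z)\le2\operatorname{var}(\eta)+\operatorname{var}(Z)/8$, it implies

$$(\bar\eta-\bar Z/2)^2+(c-\lambda_p)_+^2\le\bar Z^2/4+\operatorname{var}(Z)/8.$$

The Cauchy–Schwarz inequality now gives

$$u-2\lambda_p\le2(c-\lambda_p)_+-(\bar\eta-\bar Z/2)-\bar Z/2\le\phi(Z).\tag{A.8}$$

Next, (A.4) gives $|\mathrm E(\eta z)|^2\le\bar\eta(\bar R-\bar\eta)\le\bar R^2/4$. For $Q\le1$, Lemma A.1 and (A.5) therefore yield

$$(1-4/n)R\le2c(1+Q)^2-\bar\eta+\bar R\sqrt Q\le u+(6c+\bar R)\sqrt Q.$$

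The result follows from $2c=u+\bar\eta\le u+\bar R$. □

For a stationary display with $\eta\le c$, put $s=c-\eta$. By (A.2),

$$BB^*=C(C-c)+\mathrm E(sYY^T).\tag{A.9}$$

Define a bounded symmetric operator $T$ on the centered square integrable random variables by

$$\langle Tf,f\rangle=\mathrm E(\eta f^2)+\|\mathrm E(fM)\|^2.$$

Here $f$ may be defined on any extension of the probability space. In principal coordinates of $Y$, (A.2) states that $TY_k=c_kY_k$. Consider the condition

$$\langle Tf,f\rangle\le c\,\mathrm Ef^2\quad\text{for all centered $f$ uncorrelated with }Y.\tag{A.10}$$

Eigenvalue conditions of this kind are known to be sufficient for optimality in rank-constrained matrix approximation [Zhang and Wu (2003), Qi and Yuan (2014)]. We also need necessity and a quantitative form.

LEMMA A.3. *Suppose the span $H_M$ of the support of $M$ has dimension at most $p$. Let $Y$ be stationary with $\eta\le c$.*

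1. *If $B$ is injective on $H_M$, then (A.10) holds.*
2. *If $B^*e=0$ for a unit vector $e$, then $Ce=ce$, and $\eta=c$ on $\{e^TY\ne0\}$.*
3. *If $Y$ is a population minimizer, then (A.10) holds.*
4. *If (A.10) holds, then for every display $\tilde Y$ defined jointly with $Y$, with $D=|\tilde Y|^2-|Y|^2$,*

$$S(\tilde Y)-S(Y)\ge2\mathrm ED^2+2\bar D^2+4\sum_{k=1}^p(\tilde c_k-c_k)^2\ge\tfrac45(\tilde u-u)^2.\tag{A.11}$$

PROOF. For part 1, take $f$ as in (A.10) and put $x=\mathrm E(fM)\in H_M$. By (A.2), $Bx=\mathrm E(fsY)$. Injectivity implies that $x=B^*b$ for some $b\in\mathbb R^p$. By the Cauchy–Schwarz inequality and (A.9),

$$\|x\|^2=\mathrm E(fs\,b^TY)\le\{\mathrm E(sf^2)\}^{1/2}\|B^*b\|.$$

Thus $\|x\|^2\le\mathrm E(sf^2)$, which is (A.10).

Part 2 follows from (A.9), since both terms on its right side are positive semidefinite.

For part 3, we may assume that $B$ is not injective on $H_M$. Its rank is then less than $p$, so part 2 applies. Take $e$ as the last coordinate axis. Let $f$ be as in (A.10), with $\mathrm Ef^4<\infty$. For $t>0$, replace $Y_p$ by a variable of absolute value $\max(|Y_p|,t|f|)$, with a random sign chosen so that its conditional mean given $(M,V,Y,f)$ is $tf$.

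The new coordinate is centered and uncorrelated with $Y_1,\dots,Y_{p-1}$, and its covariance with $M$ is $t\,\mathrm E(fM)$. The increase $D$ in $|Y|^2$ lies in $[0,t^2f^2]$. By (A.1), the stress changes by

$$8\mathrm E(sD)+2\mathrm ED^2+6\bar D^2-8t^2\|\mathrm E(fM)\|^2\le8t^2\big\{\mathrm E(sf^2)-\|\mathrm E(fM)\|^2\big\}+O(t^4).$$

This change is nonnegative, which proves (A.10) for such $f$. These $f$ are dense among those in (A.10), because $Y$ has a finite fourth moment.

For part 4, the relations $TY_k=c_kY_k$ and (A.10) show that $c_1,\dots,c_p$ are the $p$ largest spectral values of $T$. By the maximum principle of Fan (1949), $\sum_{k\le j}\langle Tf_k,f_k\rangle\le\sum_{k\le j}c_k$ for orthonormal $f_k$ and $j\le p$. Applying this to the principal coordinates of $\tilde Y$ and summing by parts gives

$$\mathrm E(\eta|\tilde Y|^2)+\|\tilde B\|^2=\sum_k\langle T\tilde Y_k,\tilde Y_k\rangle\le\sum_kc_k\tilde c_k,$$

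with equality for $\tilde Y=Y$. By (A.1),

$$S(\tilde Y)-S(Y)=2\mathrm ED^2+2\bar D^2+4\sum_k(\tilde c_k^2-c_k^2)-8\big\{\mathrm E(\eta D)+\|\tilde B\|^2-\|B\|^2\big\}.$$

This proves the first inequality in (A.11). The second follows from $\mathrm ED^2\ge\bar D^2$ and $\tilde u-u=2(\tilde c_p-c_p)+\bar D$. □

Any two displays can be defined jointly by making them conditionally independent given $(M,V)$. Under the assumption of Lemma A.3, all population minimizers therefore share $|Y|$, the eigenvalues $c_k$ and the level $u$.

If $(M,V)$ is symmetric, a display can be *symmetrized* by averaging the laws of $(M,V,Y)$ and $(-M,V,-Y)$. This preserves $C$, $B$ and the law of $r$, hence also $S$ and $u$, and it makes $\gamma=0$.

LEMMA A.4. *Let $Y$ be a population minimizer.*

1. *If $\dim H_M\le p$, then $u\le\phi(V)+2\lambda_p$.*
2. *If $\dim H_M\le p-1$ and $(M,V)$ is symmetric, then $c\le\mathrm E(V-u)_+$ and $u\le\psi(V)$.*

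PROOF. If $c=0$, then $\eta=0$ and $u=0$, and there is nothing to prove. Let $c>0$, so that $u\ge c>0$.

For part 1, regard $H_M$ as a subspace of $\mathbb R^p$. Applying (A.10) to the coordinates of $\rho$ and summing gives

$$\mathrm E(\eta\|\rho\|^2)\le c\operatorname{tr}\Sigma-\|\Sigma\|^2.$$

Let $P$ be the positive part of the matrix $c-\Gamma$. Since $G\succeq c-AA^*$, and $AA^*$ has the same eigenvalues as $\Gamma$, we have $\|G\|\ge\|P\|$. Also $c-2\Gamma\preceq2P$. By (A.6),

$$\mathrm E(\eta V)-\bar\eta^2-2\operatorname{var}(\eta)\ge\|P\|^2-\operatorname{tr}\{(c-2\Gamma)\Sigma\}+\|\Sigma\|^2\ge\|P-\Sigma\|^2.$$

The last term is at least $(c-\lambda_p)_+^2$, because $P-\Sigma\succeq c-\Lambda$. Thus (A.7) and (A.8) hold with $Z=V$.

For part 2, we may take $Y$ to be symmetrized. As $B$ has rank less than $p$, Lemma A.3 provides principal coordinates in which $\mathrm EY_p^2=c$ and $\eta=c$ on $\{Y_p\ne0\}$. Write $Y_*=(Y_1,\dots,Y_{p-1})$. By (A.10) and $TY_k=c_kY_k$, every centered $f$ satisfies

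$$\langle Tf,f\rangle\le c\,\mathrm Ef^2+\sum_{k<p}(1-c/c_k)\{\mathrm E(fY_k)\}^2.$$

If $f$ vanishes outside $\{\eta=c\}$, it follows that $\|\mathrm E(fM)\|\le|\mathrm E(fY_*)|$.

Let $\mathcal A$ be a Borel set of values of $(M,V,Y)$ on which $\eta=c$, and take $f=1_{\mathcal A}(M,V,Y)-1_{\mathcal A}(-M,V,-Y)$. By symmetry, $\|\mathrm E(M1_{\mathcal A})\|\le|\mathrm E(Y_*1_{\mathcal A})|$. Choosing sets on which $(M,Y_*)$ lies in a small ball shows that $\|M\|\le|Y_*|$ almost surely on $\{\eta=c\}$. On that event, the formula $2\eta=a+\bar\eta-|Y|^2$ gives

$$V-Y_p^2=u+|Y_*|^2-\|M\|^2\ge u.$$

Elsewhere $Y_p=0$. Consequently,

$$c=\mathrm EY_p^2\le\mathrm E(V-u)_+,\qquad V-Y_p^2\ge\min(u,v_0)\quad\text{almost surely}.$$

By (A.2), $Y_*$ is a stationary display in $\mathbb R^{p-1}$ for the pair $(M,V-Y_p^2)$, with the same $\eta$. Lemma A.2 gives $\bar\eta\ge\min(u,v_0)/p$. Hence

$$u+\min(u,v_0)/p\le2c\le2\mathrm E(V-u)_+,$$

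and monotonicity of the two sides in $u$ gives $u\le\psi(V)$. □

PROOF OF THEOREM 2.2. Put $\nu=(\mathrm EV^2)^{1/2}$ and $\beta=2\nu/\sqrt n$. Let $S_0$ be the stress for the reference. Let $Y_0$ be a population minimizer of $S_0$, defined jointly with all other variables, with exclusion level $u_0$. Lemma A.4 gives $u_0\le w$. The display $(M_0,\pm\sqrt W)$ with an independent fair sign has $S_0=4\bar W^2$. Hence $x_0:=S_0(Y_0)^{1/2}\le2\bar W$.

We have $S(Y)\le S(Y_0)+\beta^2$. This is immediate for $n=\infty$. For finite $n$, draw each $y_i$ independently from the conditional law of $Y_0$ given $I=i$. The expected value of (1.3) is at most $n^2S(Y_0)$, and the diagonal terms add $\beta^2$ to $S$.

By the triangle inequality, $|S^{1/2}-S_0^{1/2}|\le\Delta$ for every display. Therefore $S_0(Y)^{1/2}\le\{(x_0+\Delta)^2+\beta^2\}^{1/2}+\Delta$, and

$$S_0(Y)-S_0(Y_0)\le4\Delta x_0+(2\Delta+\beta)^2\le8\Delta\bar W+(2\Delta+\beta)^2.$$

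Apply (A.11) to the reference. Since $\mathrm E\delta^2=2\bar a$, the values of $\bar a$ for the data and the reference differ by at most $\Delta/2$. By (2.1),

$$u\le u_0+(10\Delta\bar W)^{1/2}+(\sqrt5+\tfrac12)\Delta+\sqrt5\,\nu/\sqrt n.$$

For $n\ge5$ this implies $u+2\nu/n\le w+\mathcal E_n$.

By Proposition 2.1 and Lemma A.1, $0\le\eta\le c+V/n$. Hence $c\le u+\nu/n$. Writing $\eta=\min(\eta,c)+(\eta-c)_+$ also shows that

$$|\mathrm E(\eta z)|\le\{\operatorname{var}(\eta)\}^{1/2}\le c/2+\nu/n.$$

For $Q\le1$, (A.5) now gives

$$(1-4/n)V\le u+(3c+2\nu/n)\sqrt Q\le(u+2\nu/n)(1+3\sqrt Q).\qquad\square$$

PROOF OF THEOREM 2.3. For part 1, the symmetrized display is also a minimizer, so it satisfies $(C-\eta)Y=BM$. Its law dominates the original law, so the original display satisfies the same equation and has $\gamma=0$. Then (A.5) and $\eta\le c$ give $V\le u+2cQ$. This step uses only symmetry. It shows that there is a hole if $v_0>u$.

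Conversely, we have $|Y|^2=a-u+2s$ and $s|Y|\le|(C-\eta)Y|=|BM|$. Hence

$$|Y|^3\le(a-u)|Y|+2|BM|.$$

If $v_0\le u$, this forces $Y$ to be arbitrarily small when $(M,V)$ is sufficiently close to $(0,v_0)$. That event has positive probability by (S), so there is no hole.

For part 2, let $g$ be the smallest eigenvalue of $AA^*$. Since $\Gamma\preceq\Lambda$ and $\Gamma$ has rank at most $p$, we have $\operatorname{tr}\Gamma\le\sum_{k<p}\lambda_k+g$. Thus $\bar R\ge\bar W-g$. By (A.4) and $\eta\le c$, we have $G\preceq c$, and the last diagonal entry of $G$ in principal coordinates is at most $c-g$. Hence $\bar R\le\bar\eta+pc-g$, and

$$\bar W\le(p+1)c\le(p+1)u.\tag{A.12}$$

This inequality does not use (S). Part 2 now follows from part 1.

For part 3, the canonical reference is symmetric and has $w_0\ge v_0\ge\theta_p\bar W$. Theorem 2.2 and (2.4) give $u<v_0$.

For part 4, first let $M=0$, and let $V$ have any law with $v_0>\bar V/(p+1)$. Put $c=\bar V/(p+1)$, and let $Y$ have length $(V-c)^{1/2}$ and an independent uniform direction. Then $C=cI$, $\eta=c$ and (A.2) holds. By Lemma A.3, $Y$ is a minimizer, and every minimizer has $u=c<v_0$. Thus $1/(p+1)$ cannot be increased.

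For the other constant, put $c=(p+1)/(2p)$ and fix $0<\epsilon<1/2$. Choose $b>0$ with $(1-2\epsilon)b^2>c$, and define $d>0$ by $(1-2\epsilon)(b^2-d^2)=1/p$. Let $\chi$ be uniform on $\{-1,1\}^{p-1}$. Consider three types of subjects, with a fair sign in the second:

| Probability | $M$ | $Y$ | $\eta$ |
|---|---|---|---|
| $1-2\epsilon$ | $d\chi$ | $(b\chi,\,0)$ | $1/p$ |
| $\epsilon$ | $0$ | $(0,\,\pm\sqrt{c/\epsilon})$ | $c$ |
| $\epsilon$ | $0$ | $0$ | $c$ |

Define $V=2\eta-\bar\eta+|Y|^2-\|M\|^2$. This makes the listed $\eta$ agree with its definition in Section 2.1.

The matrix $C$ is diagonal, with entries $(1-2\epsilon)b^2$ in the first $p-1$ places and $c$ in the last. Also $Bx=((1-2\epsilon)bd\,x,0)$ and $\gamma=0$. Equation (A.2) holds for each type, $\eta\le c$, and $B$ is injective.

The smallest value of $V$ is $2c-\bar\eta=u>0$, attained by the third type. Thus (S) holds, $\Delta=0$, and $Y$ is a minimizer by Lemma A.3. Since all minimizers have $u=v_0$, none has a hole. As $\epsilon\to0$, we have $v_0\to1$ and $\bar W\to1+c=1/\theta_p$. Hence $\theta_p$ cannot be decreased. □

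PROOF OF THEOREM 2.4. Lemmas A.3 and A.4 give the uniqueness of $u$ and the upper bound. Since $\eta\ge0$, the operator $T$ dominates the quadratic form $\|\mathrm E(fM)\|^2$, whose eigenvalues are the $\lambda_k$. The $p$th spectral value of $T$ is $c$, so $u\ge c\ge\lambda_p$.

Now let $V=v$, and write $u(v)$ for the exclusion level. Compare minimizers at $v$ and $v+t$, where $t>0$. Let $x$ and $y$ be the resulting changes in $\operatorname{tr}C$ and $c$. By (A.1), increasing $v$ by $t$ changes the stress of any display by $-8t\operatorname{tr}C$ plus a constant. Adding the two inequalities (A.11) therefore gives $tx\ge x^2+y^2$, that is, $(x-t/2)^2+y^2\le t^2/4$. Since $u(v+t)-u(v)=2y+x-t$,

$$|u(v+t)-u(v)+t/2|\le\sqrt5\,t/2.$$

Thus $v-u(v)$ is continuous and strictly increasing. Because $\lambda_p\le u(v)\le\frac{\sqrt5-1}2v+2\lambda_p$, it has a unique zero $v^*$, which lies in $[\lambda_p,(3+\sqrt5)\lambda_p]$. Part 1 of Theorem 2.3 completes the proof. □

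PROOF OF PROPOSITION 2.2. The coordinate in part 1 is supplied by part 2 of Lemma A.3, and (A.12) bounds its variance. Randomizing its sign changes no term of (A.1).

For part 2, Lemma A.4 gives $0<c\le V-u$, and symmetry gives $V-u\le2cQ$, as in the proof of Theorem 2.3.

The displays in part 3 have $\eta=c=v/3$ and $C=\operatorname{diag}(\lambda+c,c)$. They satisfy (A.2) with $B$ injective, so they are minimizers. By (A.11), any other minimizer has $|Y|^2=M^2+2c$ and the same eigenvalues, hence $\eta=c$ and $\gamma=0$. In principal coordinates, (A.2) then makes $Y_1$ a multiple of $M$ and $Y_2$ uncorrelated with $M$. The stated form follows. □

PROOF OF COROLLARY 3.1. The empirical law of $(M_i,\sqrt{V_i})$ converges weakly and in fourth moment, almost surely. It therefore converges in the Wasserstein distance of order four [Villani (2009), Theorem 6.9]. The same holds in probability for the estimated pairs, for which all $\hat V_i>0$ with probability tending to one.

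We can thus couple the index $I$ with a copy of $(M,V)$ so that the estimated and true squared dissimilarities differ by $o_p(1)$ in $L_2$. Use the canonical reference of this copy in Theorem 2.2. It is symmetric, and its discrepancy from the sample is at most $\Delta+o_p(1)$. By (2.4), uniformly over minimizers and over subjects with $Q_i\le1$,

$$v_0-o_p(1)\le\big\{\theta_p\bar W+(10\Delta\bar W)^{1/2}+3\Delta+o_p(1)\big\}(1+3\sqrt{Q_i}).$$

The claim follows because the inequality in (2.5) is strict. □

PROOF OF PROPOSITION 3.1. It suffices to show that $\Delta\to0$ and that $v_0$ and $\bar W$ tend to the same positive limit.

In model 1, let $\kappa$ be the covariance function. Given the design, $\mathrm E\|M\|^2\le\sigma^{-2}\sum_l\|\kappa(T_l,\cdot)\|^2$, which tends to zero uniformly as $\sigma^2\to\infty$. Hence $\sum_k\lambda_k\to0$, and $V\to\int\kappa(t,t)\,dt$ uniformly.

In model 2, write $M=\hat\xi+\hat\zeta$ for the sum of the two conditional means. Given the design, the covariance of $\hat\zeta$ has rank at most $m$ and is dominated by that of $\zeta$, whose operator norm is at most $2\omega^2\ell$. Thus $\mathrm E\|\hat\zeta\|^2\le\epsilon:=2m\omega^2\ell$ for every design. It follows that

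$$\sum_{k\ge2}\lambda_k\le\epsilon,\qquad |V-\omega^2-v_\xi|\le\epsilon+2\sqrt{\alpha\epsilon}.$$

Here $v_\xi=\{\alpha^{-1}+\mathbf 1^T(\omega^2J+\sigma^2I)^{-1}\mathbf 1\}^{-1}$ is the conditional variance of $\xi$, and $J=(e^{-|T_l-T_{l'}|/\ell})$.

Let $r_l\in(0,1)$ be the correlations at consecutive observation times. The Markov property gives

$$\mathbf 1^TJ^{-1}\mathbf 1=1+\sum_l\frac{1-r_l}{1+r_l}\le m.$$

By convexity of matrix inversion, $\mathbf 1^T(\omega^2J+\sigma^2I)^{-1}\mathbf 1\le m/(\omega^2+\sigma^2)$. Hence $v_\xi\ge\{\alpha^{-1}+m/(\omega^2+\sigma^2)\}^{-1}$. As $\ell\to0$, we have $J\to I$ almost surely, so $v_\xi$ converges boundedly to this lower bound. Therefore $v_0$ and $\bar W$ have the same positive limit.

Finally, truncation at $K$ components does not increase $\bar W$ or $\Delta$. It decreases $V$ by at most the sum of the discarded eigenvalues of the process, so (2.5) persists for large $K$. □
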